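\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\TV}{\textsc{TVSafeOpt}}
\newcommand{\SO}{\textsc{SafeOpt}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Lx}{L_{\mathbf{x}}}

\title{A Counting Proof of Near-Optimality\\ for Safe Time-Varying Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When safety constraints change with time, the set of decisions known to be safe can shrink, which complicates convergence proofs. We give a short proof of the near-optimality guarantee for \TV{}, the algorithm of Li, Zagorowska, De Pasquale, Rupenyan and Lygeros. The proof counts the rounds in which the recommended decision can be poor, and needs neither epochs nor auxiliary safe sets. It recovers the original iteration bound with the same constants, and shows that the size of the reachable set enters as a summand rather than a factor. The original proof relies on two premises: no initial safe decision is discarded, and the confidence intervals are correctly scaled. Two-point examples show that each can fail and take the printed theorem with it, so our statement accounts for both explicitly.
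\end{abstract}

\section{Introduction}

Let $\X$ be a finite set of decisions and $\mathcal T=\{0,\dots,T\}$ a set of times. At time $t$ a learner faces the problem
\begin{equation}\label{eq:problem}
\max_{\x\in\X} f(\x,t)\quad\text{subject to}\quad c_i(\x,t)\ge0,\quad i\in\I_c=\{1,\dots,m\}.
\end{equation}
It sees $f$ and the $c_i$ only through noisy evaluations, and must avoid evaluating infeasible decisions. Li et al.\ \cite{li} introduced \TV{} for this task. Their main result \cite[Theorem 2.6]{li} bounds the number of rounds needed, on a stationary problem, to come within $\epsilon$ of the best safely reachable reward. This note simplifies its proof.

\subsection{Related Work}

\textbf{Safe Bayesian Optimization.}
The analysis of \SO{} by Sui et al.\ \cite{sui}, extended to several constraints by Berkenkamp et al.\ \cite{berkenkamp}, cuts time into epochs. In each epoch the safe set grows or a good decision is found. The resulting bound is the length of an epoch times the size of the reachable set. Recent work such as \cite{tokmak} follows the same scheme.

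\textbf{Time-Varying Safe Bayesian Optimization.}
The epoch argument needs safe sets that never shrink. Li et al.\ therefore introduce a monotone version of the lower confidence bound, enclose the safe sets between two auxiliary sequences, and run the epoch argument on the inner one. This takes eight lemmas and a corollary, and imports three lemmas from \cite{berkenkamp}. We know of no other proof of their theorem.

\textbf{Counting Arguments.}
Srinivas et al.\ \cite{srinivas} bound sums of posterior variances by the information gain. Counting the rounds of large uncertainty is a familiar device in bandit theory \cite{russo,cai}. The closest use of it is by Prajapat et al.\ \cite{prajapat}, who combine such a count with an argument at the boundary of the safe set and obtain a bound free of the size of the domain. They study a different algorithm, whose safe sets are nested and are not limited to one Lipschitz step per round.

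\subsection{Methodology and Contributions}

\textbf{Methodology.}
A recommendation can be poor only if some relevant confidence interval is wide or some reachable decision is missing from the safe set. The information gain bounds the number of rounds of the first kind. For the remaining rounds we observe that a reachable decision outside the initial set, once measured accurately, certifies its own safety for good. Each remaining round with a missing decision yields a new accurately measured one, so there are fewer such rounds than reachable decisions.

\textbf{Contributions.}
a) We prove near-optimality from two short lemmas, one for each count. The second, Lemma~\ref{lem:mark}, is the new step. b) The same proof gives an additive bound on the total number of poor rounds, valid also after a non-stationary phase. c) We identify two corrections that the statement in \cite{li} needs, and give a counterexample for each.

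\section{\TV{} Algorithm}

We recall the setting and algorithm of \cite{li}. Round $k$ takes place at time $k$.

\subsection{Assumptions}

Put $\I=\{0\}\cup\I_c$, $h(\x,t,0)=f(\x,t)$ and $h(\x,t,i)=c_i(\x,t)$ for $i\in\I_c$. Let $\kappa$ be a nonzero positive semidefinite kernel on $\mathcal Z=\X\times\mathcal T\times\I$, and let $d$ be a metric on $\X$.

\begin{assumption}\label{ass:reg}
We have $\kappa(p,p)\le1$ on $\mathcal Z$, and $h$ has norm at most $B$ in the reproducing kernel Hilbert space of $\kappa$. Each $h(\cdot,t,i)$ is $\Lx$-Lipschitz for $d$, and $|h(\x,t+1,i)-h(\x,t,i)|\le L(t)$ for $t<T$. We set $L(T)=0$.
\end{assumption}

\begin{assumption}
Round $k$ reveals $h(\x_k,k,i)$ for every $i\in\I$, with i.i.d.\ centered $\sigma$-sub-Gaussian noise added, where $\sigma>0$.
\end{assumption}

\begin{assumption}\label{ass:seed}
A nonempty set $S_0$ of \emph{seeds} is given, with $c_i(\x,0)>0$ and $c_i(\x,1)\ge0$ for $\x\in S_0$, $i\in\I_c$.
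\end{assumption}

The condition at time $1$ is automatic for a stationary problem. In general it follows from $c_i(\x,0)\ge L(0)$, which is used in \cite[Appendix B]{li}.

\subsection{Safety Updates}

Model $h$ as a centered Gaussian process with kernel $\kappa$ and noise variance $\sigma^2$. Let $\mu_{k-1}(\x,i)$ and $\sigma_{k-1}(\x,i)$ be the posterior mean and standard deviation at $(\x,k,i)$, given rounds $0,\dots,k-1$. Let $C_0(\x,i)$ be $[L(0),\infty)$ on $S_0\times\I_c$ and $\mathbb R$ elsewhere. For $k\ge1$, with $\beta_k$ as in \eqref{eq:beta} below, set
\begin{align}
Q_k(\x,i)&=\big[\mu_{k-1}(\x,i)\pm\sqrt{\beta_k}\,\sigma_{k-1}(\x,i)\big],\notag\\
C_k(\x,i)&=\big(C_{k-1}(\x,i)+[-L(k-1),L(k-1)]\big)\cap Q_k(\x,i).\label{eq:C}
\end{align}
Write $C_k=[l_k,u_k]$ and $w_k=u_k-l_k$. The safe set is
\begin{equation}\label{eq:S}
S_k=\{\x\in\X\mid\forall i\in\I_c\ \exists\z\in S_{k-1}:\ l_k(\z,i)-L(k)\ge\Lx d(\z,\x)\}.
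\end{equation}
The run ends if this set, or one of the intervals, is empty.

\subsection{Safe Exploration and Exploitation}

The maximizers and the expanders are
\begin{align*}
M_k&=\{\z\in S_k\mid u_k(\z,0)\ge\textstyle\max_{\x\in S_k}l_k(\x,0)\},\\
G_k&=\{\z\in S_k\mid\exists\x\notin S_k\ \exists i\in\I_c:\ u_k(\z,i)-L(k)\ge\Lx d(\z,\x)\}.
\end{align*}
Round $0$ evaluates some $\x_0\in S_0$. Round $k\ge1$ evaluates $\x_k$, where the pair $(\x_k,i_k)$ attains
\[
W_k=\max\{w_k(\x,i)\mid\x\in G_k\cup M_k,\ i\in\I\}.
\]
The recommendation $\hat\x_k$ is a maximizer of $l_k(\cdot,0)$ on $S_k$.

\subsection{Safety Guarantee}

Fix $\delta\in(0,1)$ and $\rho>0$, and define
\begin{equation}\label{eq:beta}
\gamma_n=\max_{p_1,\dots,p_n\in\mathcal Z}\tfrac12\log\det\big(I+\sigma^{-2}[\kappa(p_r,p_s)]_{r,s}\big),\qquad
\sqrt{\beta_k}=B+\rho\sqrt{2\big(\gamma_{k|\I|}+1+\log\tfrac1\delta\big)}.
\end{equation}
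Both sequences are nondecreasing.\footnote{The definition of $\gamma_n$ displayed in \cite{li} takes one point at each time $0,\dots,n-1$. The confidence bound involves $|\I|$ points at each time, so we use the usual unrestricted maximum. Appendix~\ref{app:opt} is valid with either definition.} The choice in \cite{li} is $\rho=\sigma$. Let $\Ev$ be the event that $h(\x,k,i)\in Q_k(\x,i)$ for all $\x$, all $i$ and every round $k\ge1$ of the run.

\begin{lemma}\label{lem:conf}
Let Assumptions \ref{ass:reg}--\ref{ass:seed} hold. If $\rho\ge1$, then $\Pr(\Ev)\ge1-\delta$. For any $\rho$, on $\Ev$ every round $k\ge1$ satisfies
\begin{equation}\label{eq:contain}
l_k(\x,i)\le h(\x,k,i)\le u_k(\x,i)\qquad(\x\in\X,\ i\in\I),
\end{equation}
and every decision in $S_k$ is feasible at time $k$.
\end{lemma}

This is standard, and Appendix~\ref{app:safe} gives the derivation. Everything after it is deterministic.

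\subsection{Near-Optimality Guarantee}

Fix functions $\bar f$ and $\bar c_i$ on $\X$. Call round $k$ \emph{stationary} if $f(\cdot,k)=\bar f$ and $c_i(\cdot,k)=\bar c_i$ for all $i\in\I_c$. Problem \eqref{eq:problem} is stationary if all rounds are. For $a\ge0$ let
\[
R_a(S)=S\cup\{\x\in\X\mid\forall i\in\I_c\ \exists\z\in S:\ \bar c_i(\z)-\Lx d(\z,\x)\ge a\},\qquad
\bar R_a(S)=\bigcup_{n\ge0}R_a^n(S).
\]
Fix $\epsilon>0$ and $\bar L\ge\sum_{t<T}L(t)$, and put $b_1=8/\log(1+\sigma^{-2})$. As in \cite{li}, let $k^*$ be the least positive integer with
\begin{equation}\label{eq:kstar}
\frac{k^*}{\beta_{k^*}\gamma_{k^*}}\ge\frac{b_1\big(|\bar R_0(S_0)|+1\big)}{\epsilon^2}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:reg}--\ref{ass:seed} hold, let $\rho>0$ and $1\le K\le T$, and let $A=S_0\cap\dots\cap S_K$ be the set of seeds kept through round $K$. Call round $k$ \emph{good} if
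\begin{equation}\label{eq:good}
\bar f(\hat\x_k)\ge\max_{\x\in\bar R_{\epsilon+\bar L}(A)}\bar f(\x)-\epsilon .
\end{equation}
On $\Ev$, the following hold whenever $A\ne\varnothing$.
\begin{enumerate}
\item[(i)] If the problem is stationary and $K=k^*$, then some round $k\le k^*$ is good.
\item[(ii)] For any problem, the number of stationary rounds $1\le k<K$ that are not good is less than
\[
\frac{b_1\beta_K\gamma_K}{\epsilon^2}+|\bar R_{\epsilon+\bar L}(A)|-1 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:opt}. Part (i) becomes Theorem 2.6 of \cite{li}, with identical constants, once one inserts two assertions on which the proof in \cite{li} rests.

The first is $A=S_0$, which is contained in \cite[Lemma C.4]{li}. By \eqref{eq:C} and \eqref{eq:S} it is true if $l_1\ge\sum_{t\ge1}L(t)$ on $S_0\times\I_c$. Since $l_1\ge0$ there, it is always true when $L(t)=0$ for $t\ge1$.

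The second is $\Pr(\Ev)\ge1-\delta$ for $\rho=\sigma$ \cite[Lemma 2.4]{li}. Lemma~\ref{lem:conf} gives this for $\sigma\ge1$. For $\sigma<1$ one can take $\rho=1$, or replace $\sigma$ by $1$ throughout. The need to match $\beta_k$ to the noise variance of the model is known; see \cite[Section 2.3]{fiedler}.

Neither assertion holds in general. The next section shows that the printed theorem then fails too, so no proof can avoid these two qualifications.

\section{Examples}\label{sec:examples}

All examples are stationary, with $m=1$ and $d(x,x')=|x-x'|$. In the first two, $\X=S_0=\{0,1\}$, $\Lx=4$, $\delta=0.1$, $\rho=\sigma$ and $\kappa((x,t,i),(x',t',i'))=\mathbf 1[x=x',\,i=i']$. Then $\gamma_n=O(\log n)$, so $k^*$ is finite, and we take $T\ge k^*$. In both, the statement in \cite{li} promises that decision $1$ is recommended with probability at least $0.9$.

\subsection{A Discarded Seed}
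Let $\bar f(x)=x$, $\bar c_1(0)=3$, $\bar c_1(1)=1$, $B=4$, $\sigma=1$ and $\epsilon=1/2$. Let $L(1)=2$ and $L(t)=0$ otherwise. On $\Ev$, decision $1$ cannot certify itself in round $1$, because $l_1(1,1)\le1<L(1)$. Decision $0$ can never certify it, because $l_k(0,1)\le3<\Lx$. So with probability at least $0.9$, decision $1$ lies in no $S_k$ with $k\ge1$ and is never recommended.

\subsection{Intervals That Are Too Short}
Let $\sigma=0.01$, with noise uniform on $\{-\sigma,\sigma\}$. Let $\bar f(x)=\sigma x$, $\bar c_1\equiv\sigma$, $B=2\sigma$, $L\equiv0$, $\epsilon=\sigma/2$ and $\x_0=0$. Since $\gamma_4\le2\log(10001)$, we have $\sqrt{\beta_1}\le\sqrt{\beta_2}<0.1$. With probability $1/4$, the noise on the reward is $+\sigma$ in round $0$ and $-\sigma$ in round $1$. Then $0.8\sigma<l_1(0,0)<\sigma$, while $C_1(1,0)=[\pm\sqrt{\beta_1}]$ contains $[\pm2\sigma]$ and is the widest interval. Round $1$ therefore recommends $0$, evaluates $1$ and observes reward $0$. Hence $u_2(1,0)<0.1\sigma$. As $L\equiv0$, the intervals are nested, and decision $1$ is never recommended.

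\subsection{The Additive Term Is Needed}
Let $\X=\{0,\dots,n\}$, $S_0=\{0\}$, $\bar f(x)=\mathbf 1[x=n]$, $\bar c_1\equiv3/2$, $\Lx=1$, $\bar L=0$ and $\epsilon=1/2$. Then $\bar R_\epsilon(S_0)=\X$. On $\Ev$ we have $S_k\subseteq\{0,\dots,k\}$, so no round $k<n$ is good. With $\kappa(p,p')=h(p)h(p')/4$, $B=2$, $\sigma=\rho=1$ and $K=n$, the first term in Theorem~\ref{thm:main}(ii) is only $O(\log^2n)$.

\section{Limitations and Conclusion}

\textbf{Limitations.}
As in \cite{li}, the guarantee concerns stationary rounds, and the margin in \eqref{eq:good} includes the whole budget $\bar L$. It is empty if every seed is discarded at some time. We have not analyzed the variant without Lipschitz constants in \cite[Appendix A.1]{li}.

\textbf{Conclusions.}
Near-optimality of \TV{} follows by adding two counts, and the safe sets need not be compared with any monotone sequence. The case $L\equiv0$ gives the same additive bound for \SO{} with several constraints.

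\appendix

\section{Proof of Safety Guarantee}\label{app:safe}

Like \cite{li}, we quote a concentration inequality. It is the only result we import.

\medskip\noindent\textbf{Confidence ellipsoid} \cite[Theorem 2]{aps}.
\emph{Let $y_s=\langle\theta,\varphi_s\rangle+\eta_s$, where $\|\theta\|\le B$, the vectors $\varphi_s\in\mathbb R^r$ are predictable, and the $\eta_s$ are conditionally $\sigma$-sub-Gaussian. For $\lambda>0$ put $V_n=\lambda I+\sum_{s\le n}\varphi_s\varphi_s^\top$ and $\hat\theta_n=V_n^{-1}\sum_{s\le n}y_s\varphi_s$. With probability at least $1-\delta$, for all $n$,}
\[
\|\hat\theta_n-\theta\|_{V_n}\le\sqrt\lambda\,B+\sigma\sqrt{\log\det(V_n/\lambda)+2\log(1/\delta)} .
\]

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
As $\mathcal Z$ is finite, we can write $\kappa(p,p')=\langle\varphi(p),\varphi(p')\rangle$ and $h=\langle\theta,\varphi(\cdot)\rangle$ in some $\mathbb R^r$, with $\|\theta\|\le B$. Take $\lambda=\sigma^2$ and $n=k|\I|$. The posterior at $p$ has mean $\langle\hat\theta_n,\varphi(p)\rangle$ and standard deviation $\sigma\|\varphi(p)\|_{V_n^{-1}}$, and $\log\det(V_n/\lambda)\le2\gamma_n$. The Cauchy--Schwarz inequality now gives $\Pr(\Ev)\ge1-\delta$ for $\rho\ge1$.

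The rest follows \cite{li}. The interval $C_0(\x,i)+[-L(0),L(0)]$ contains $h(\x,1,i)$ by Assumption~\ref{ass:seed}. On $\Ev$, induction using \eqref{eq:C} and Assumption~\ref{ass:reg} then gives \eqref{eq:contain}. Finally, for $\x\in S_k$ and $\z$ as in \eqref{eq:S}, we get $c_i(\x,k)\ge l_k(\z,i)-\Lx d(\z,\x)\ge0$.
\end{proof}

\section{Proof of Near-Optimality Guarantee}\label{app:opt}

Fix a run in $\Ev$ with $A\ne\varnothing$, and write
\[
a=\epsilon+\bar L,\qquad R=\bar R_a(A),\qquad D=b_1\beta_K\gamma_K/\epsilon^2>0 .
\]
In the two lemmas, rounds range over $1,\dots,K-1$. Call round $k$ \emph{wide} if $W_k>\epsilon$, and \emph{narrow} if it is stationary and $W_k\le\epsilon$.

\subsection{Bounding the Uncertainty}

The first count is the calculation of \cite[Lemmas 5.3 and 5.4]{srinivas}.

\begin{lemma}\label{lem:wide}
Fewer than $D$ rounds are wide.
\end{lemma}

\begin{proof}
Concavity of the logarithm gives
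\begin{equation}\label{eq:log}
4v\le\tfrac{b_1}{2}\log(1+\sigma^{-2}v)\qquad(0\le v\le1).
\end{equation}
Let $p_k=(\x_k,k,i_k)$, with $i_0=0$. Let $v_k\le1$ be the posterior variance at $p_k$ given only the measurements at $p_0,\dots,p_{k-1}$. Omitting data cannot decrease a posterior variance, so $W_k^2\le4\beta_Kv_k$. Successive Schur complements give $\prod_{k=0}^{K-1}(1+\sigma^{-2}v_k)=\det(I+\sigma^{-2}[\kappa(p_r,p_s)]_{r,s<K})\le e^{2\gamma_K}$. By \eqref{eq:log}, $\sum_{k=1}^{K-1}W_k^2\le b_1\beta_K\gamma_K=D\epsilon^2$. Each wide round contributes more than $\epsilon^2$ to this sum.
\end{proof}

\subsection{Bounding the Expansion of the Safe Set}

\begin{lemma}\label{lem:mark}
At most $|R|-1$ narrow rounds $k$ have $R\not\subseteq S_k$.
\end{lemma}

\begin{proof}
Call $\z$ an \emph{$i$-witness} for $\x$ if $\bar c_i(\z)-a\ge\Lx d(\z,\x)$. In each narrow round $j$, \emph{mark} the decisions in $R\cap G_j$; all their intervals in that round have width at most $\epsilon$. If $\z$ is marked in round $j$ and is an $i$-witness for $\x$, then \eqref{eq:C} and \eqref{eq:contain} give, for every round $k>j$,
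\begin{equation}\label{eq:key}
l_k(\z,i)-L(k)\ \ge\ l_j(\z,i)-\sum_{t=j}^{k}L(t)\ \ge\ \bar c_i(\z)-\epsilon-\bar L\ \ge\ \Lx d(\z,\x).
\end{equation}

A marked decision $\z$ never leaves the safe set. This is clear if $\z\in A$. Otherwise $\z\in R\setminus A$ has an $i$-witness for each $i\in\I_c$, so $\bar c_i(\z)\ge a$ by Lipschitz continuity. Thus $\z$ is its own $i$-witness for each $i$, and \eqref{eq:key} with \eqref{eq:S} carries it from $S_{k-1}$ to $S_k$.

Now let $k$ be narrow with $R\not\subseteq S_k$. Choose $\x\in R_a^n(A)\setminus S_k$ with $n$ as small as possible. Then $n\ge1$, and for each $i\in\I_c$ there is an $i$-witness $\z_i\in R_a^{n-1}(A)\subseteq R\cap S_k$ for $\x$. Each $\z_i$ lies in $G_k$, since
\[
u_k(\z_i,i)-L(k)\ge\bar c_i(\z_i)-a\ge\Lx d(\z_i,\x).
\]
If all the $\z_i$ had been marked before round $k$, they would lie in $S_{k-1}$, and \eqref{eq:key} would put $\x$ in $S_k$. So round $k$ marks a new element of $R$. It also leaves $\x\in R$ unmarked, because $\x\notin S_k$. This can happen at most $|R|-1$ times.
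\end{proof}

\subsection{Near-Optimality Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every narrow round $k$ with $R\subseteq S_k$ is good, by the maximizer argument of \cite{sui}. Indeed, if $\x^*$ maximizes $\bar f$ on $S_k$, then
\[
u_k(\x^*,0)\ge\bar f(\x^*)\ge\bar f(\hat\x_k)\ge l_k(\hat\x_k,0)\ge l_k(\x^*,0).
\]
Hence $\x^*\in M_k$, the two ends of this chain differ by at most $\epsilon$, and \eqref{eq:good} follows. Adding the counts in Lemmas \ref{lem:wide} and \ref{lem:mark} proves (ii).

For (i), note that $R\subseteq\bar R_0(S_0)$, so \eqref{eq:kstar} gives $K\ge(|R|+1)D$. If $D\ge1$, then $K-1\ge D+|R|-1$, and by (ii) one of the rounds $1,\dots,K-1$ is good. If $D<1$, then for any $\x\in\X$ and $p=(\x,0,0)$, the Cauchy--Schwarz inequality and \eqref{eq:log} give
\[
4\bar f(\x)^2\le4B^2\kappa(p,p)\le b_1\beta_K\gamma_K<\epsilon^2 .
\]
Any two values of $\bar f$ then differ by less than $\epsilon$, so round $1$ is good.
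\end{proof}

\end{document}
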